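# Settling Time in Decentralized Multiuser Resource Sharing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how long $M$ identical users need to reach an allocation over $K$ shared resources that they all know, when each sees only the number of users on the resource it selects. The randomization rule of Tekin and Liu can take exponential time. We first show that every allocation can be reached exactly in $O(\ln\ln M)$ expected slots, for every $K$. We then consider $d$ users per resource, and determine the optimal time up to a constant factor whenever $d$ exceeds a fixed power of $\ln\ln K$. This time is not monotone in $d$: it is bounded if and only if $d$ lies between a power of $\ln K$ and a power of $K$. For smaller $d$, including orthogonal allocations, our bounds differ by a factor $O(\ln\ln\ln K)$. The lower bounds hold for all algorithms, even if every user sees the load of every resource.

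**Index Terms:** Resource sharing, distributed algorithms, congestion feedback, symmetry breaking, load balancing, multi-armed bandits

## I. Introduction

In this paper we study the coordination step of the resource sharing model of Tekin and Liu [1]. Users in that model cannot exchange messages, but each observes how many users share its resource. When rewards are user-independent, each user can learn the optimal number $n_k$ of users for every resource $k$. This does not tell a user which resource it should take.

The algorithm DLOE of [1] resolves this by randomization. A user stays if its resource is not overloaded, and otherwise draws a new resource with probabilities proportional to the $n_k$. The expected duration of this process enters the regret bounds of [1] through a constant $O_B$, which can be exponential in $M$.

We call the least expected duration that any rule can achieve the *settling time*. Like the randomization step of DLOE, the rule must be the same for all users. If users are numbered $1,\dots,M$ in advance there is nothing to do, and producing such a numbering is the special case with one user per resource. A motivating application is a population of identical radios that must spread over CDMA channels in prescribed numbers.

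Our first result is that the settling time is $O(\ln\ln M)$ for every allocation. Our main result concerns the balanced allocation, with $d$ users on each of $K$ resources. Write $\ln^+x=\ln\max(x,1)$ and
$$F(K,d)=1+\frac{\ln^+\ln K}{\ln (d+1)}+\ln^+\frac{\ln d}{\ln K}. \tag{1}$$
We prove that the settling time is $\Theta(F(K,d))$ whenever $d\ge(\ln^+\ln K)^{c}$, for an absolute constant $c$. The second term is the cost of separating users that keep making the same choices. The third is the cost of making large loads exact. Thus $M$ users need about $\log_2\ln M$ slots to split evenly over two resources, but only $O(1)$ slots to split evenly over $\sqrt M$ resources.

The paper is arranged as follows. Section II reviews earlier work and Section III states the problem. Sections IV and V give the two algorithms, and Section VI gives the lower bounds. Section VII discusses consequences and the remaining gap, and Section VIII concludes.

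## II. Related work

The multi-player bandit literature has mainly studied settling on an orthogonal allocation with binary collision feedback. In [2] colliding users draw again. In Musical Chairs [3] a user keeps the first resource on which it is alone, which takes time of order $M$ when $K=M$. The survey [4] describes these routines and the polynomial-time procedures used to number the users. The model of [1] differs in allowing shared resources and in reporting exact loads.

The same problem appears in game theory as dispersion of indistinguishable agents [5], [6]. The closest upper bounds we know come from selfish load balancing. Even-Dar and Mansour [7] reach a balanced allocation in $O(\ln\ln M+\ln K)$ expected rounds. Berenbrink et al. [8] obtain $O(\ln\ln M+K^4)$ without knowledge of the average load, and prove an $\Omega(\ln\ln M)$ bound for their own protocols. For cooperative users we remove the dependence on $K$, allow any target, and determine when $\ln\ln M$ can be beaten.

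Another line of work is parallel balls-into-bins [9]–[11]. Lenzen, Parter and Yogev [11] reach maximum load $M/K+O(1)$ in $O(\ln\ln(M/K)+\log^*K)$ rounds, and in $O(1)$ rounds with labelled bins. There a bin is a processor that answers each ball individually. A resource in our model gives the same number to all its users. Doubly logarithmic bounds are also known for loose renaming with test-and-set objects [12] and for tight renaming with all-to-all messages [13]. The lower bounds in [8]–[12] concern restricted classes of algorithms or other models. They do not cover users that compute with the observed loads.

We borrow several ideas. Filling resources to slightly below their targets is from [11]. Withdrawing users from lightly loaded cells follows [12], [14]. Exposing a few variables to decorrelate the rest is from [15], [16]. Bounding the growth of information from round to round is in the spirit of [17].

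## III. Problem formulation and preliminaries

There are $M$ users and $K\ge2$ labelled resources. All users know the target $\boldsymbol n=(n_1,\dots,n_K)$, where $\sum_k n_k=M$. Its extreme entries are $n_{\min}$ and $n_{\max}$. In each slot every user selects one resource and observes its *load*, the number of users that selected it. All users run the same algorithm with independent private randomness.

Let $T$ be the first slot from which the loads equal $\boldsymbol n$ and no user switches again. The settling time $\tau(\boldsymbol n)$ is the infimum of $\mathbb E T$ over all algorithms. We write $\tau(K,d)$ when $\boldsymbol n=(d,\dots,d)$.

The rule of DLOE is slow already for the target $(M/2,M/2)$, because of an oscillation noted in [8]. Suppose the larger load lies in $(0.5M,0.8M]$. The next load of the other resource has mean in $[0.6M,0.75M]$. By Hoeffding's inequality it lies in $(0.5M,0.8M]$ except with probability $2e^{-M/200}$. From a uniformly random start, the expected time is therefore $e^{\Omega(M)}$.

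We use the following standard facts.

**Lemma 1.**

(a) Let $X$ be a sum of independent variables in $[0,D]$ with $\mathbb EX\le\mu$. For $0<s\le\mu$,
$$\Pr(|X-\mathbb EX|\ge s)\le2\exp(-s^2/(3D\mu)).$$
The same holds for the total of independent samples, each drawn without replacement from a list of numbers in $[0,D]$ [18, Theorem 4].

(b) Suppose that for every $r$, any $r$ of $B$ given events occur together with probability at most $p^r$. Then for $f\ge6Bp$, at least $f$ of them occur with probability at most $2^{-f}$.

(c) If $(a_k)$ is multinomial and the functions $\psi_k$ are nonnegative and nonincreasing, then $\mathbb E\prod_k\psi_k(a_k)\le\prod_k\mathbb E\psi_k(a_k)$ [19].

An *attempt* is a procedure of fixed length after which each user holds a resource. It succeeds if these resources form the target allocation. A user whose instructions become impossible because of an earlier failure acts arbitrarily.

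**Lemma 2.** If an attempt of $t$ slots succeeds with probability $p$, possibly using public coins, then $\tau(\boldsymbol n)\le(t+2)/p+1$.

*Proof.* Fix the public coins at a value that gives success probability at least $p$. After the attempt, each user selects the resource it holds and compares the load with the target. In the next slot satisfied users select resource 1 and the others select resource 2. A user is satisfied and then sees load $M$ exactly when the attempt succeeded. The users repeat the attempt until this happens. ∎

We describe algorithms in *rounds*, which use $O(K)$ *cells*. In a round each user either waits or names a cell and a bit. It learns how many users named that cell with each bit. We say that users with bit 1 *write* and users with bit 0 *read*.

A round costs $O(1)$ slots. The cells take turns on resources $1,\dots,K-1$, and waiting users select resource $K$. One pass gives the number of users in each cell, and a second pass gives the number in each (cell, bit) pair.

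Throughout, $\lambda=\ln K$, and "w.h.p." means with probability $1-O(K^{-2})$. In the lemmas of Sections IV and V, $K$ is at least a sufficiently large absolute constant $K_0$.

## IV. A distributed algorithm for arbitrary allocations

In this section we give the algorithm *Distributed Settling with Ranking* (DSR). It seats all but $O(K)$ users, numbers the rest, and sends them to the remaining seats. The users not yet seated form the *pool*.

### A. Definition of DSR

DSR uses four subroutines.

**FILL** takes quotas $q_k$ and a level $D$. The *deficit* $\delta_k$ is $q_k$ minus the number of users seated at $k$ during this call. Take the shortest sequence $D_0>D_1>\dots$ that ends at $D$ and satisfies $D_{j+1}=D_j^{0.8}$ and $D_0\ge\max_kq_k$. The step from $D_j$ to $D_{j+1}$ has two rounds.

1. Each pool user picks a resource $k$ with probability proportional to $\min(q_k,D_j)$. It reads there while the seated users write. It thus learns $\delta_k$ and the number $a_k$ of arrivals.
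2. Put $y_k=\delta_k-D_{j+1}-D_{j+1}^{0.7}/2$. If $y_k>0$, each arrival volunteers with probability $\min(1,y_k/a_k)$. The volunteers count themselves. They are all seated if this leaves a deficit of at least $D_{j+1}$, and otherwise none is.

**SCATTER** takes $u$ users and an integer capacity $D\ge1$. Put $\xi=D\lambda$. We require $u\ge\xi^5$ and $Du=O(K)$. Choose powers of two $Q$ and $N$ with
$$100Du\le Q<200Du,\qquad \xi^5\le\mu:=u/N<2\xi^5 .$$
In each of $J=\lceil\log_{D+1}\log_2Q\rceil$ rounds, every remaining user picks one of $Q$ cells uniformly. The occupants of a cell with at most $D$ users withdraw and form a *clump*, labelled by the cell and the round. The cells are divided into $N$ equal intervals, called *blocks*.

**RELAY** takes $N=2^h$ blocks, indexed from 0, and integers $b\ge hw$. Block $i$ has $b+x_i$ users, where $0\le x_i\le w$. They know $x_i$ and hold the local ranks $1,\dots,b+x_i$. The aim is to assign global numbers, although no user can read its block's offset directly.

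For $0\le j\le h$, *lane* $j$ consists of the local ranks $b-jw+r$, $1\le r\le w$, in all blocks, ordered by $(i,r)$. Lanes $1,\dots,h$ are full, and lane 0 contains the surplus users. For a dyadic interval $I$ of blocks let $S(I)=\sum_{i\in I}x_i$. In lane $j$, *mark* the first $S(I)$ positions of every dyadic interval $I$ of length $2^j$.

Let $j<h$ and let $I'$ be the parent interval of $I$. The user in the $s$th marked position of $I$ moves to lane $j+1$. It takes marked position $s$ of $I'$ if $I$ is the left half, and marked position $S(I')-S(I)+s$ otherwise. The user in the $s$th marked position of lane $h$ takes the number $Nb+s$. All moves are simultaneous. Afterwards the user holding local rank $r\le b$ in block $i$ takes the number $ib+r$.

**RANK** numbers $u=\Theta(K)$ users. It runs SCATTER with $D=1$. In $J$ further rounds, users whose labels have the same cell write in turn and so order themselves. Sibling dyadic intervals of cells are then merged, one level per round: users in the right half add the population of the left half to their ranks. When the intervals are whole blocks, the users run RELAY.

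To define DSR, discard resources with $n_k=0$, and add fictitious ones if needed to make $K\ge K_0$. If $M<K_0$, independent random choices give an attempt with constant success probability. So we may assume $K_0\le K\le M$.

Let $C$ and $D_*$ be the constants of Lemma 3. If $M\le2CK$, the users run RANK and take seats according to their numbers. Otherwise, divide the resources into *sectors* of size $B$, where $B$ is the power of two in $[\lambda^{23},2\lambda^{23})$. The last sector may be shorter. An attempt then has four steps.

1. Reserve a fixed set of $2CK$ seats. Run FILL at level $D_*$, with the unreserved seats as quotas.
2. Count the pool and run RANK on it. Give each sector $CB$ pool users, numbered $1,\dots,CB$.
3. User $r$ of a sector finds its $r$th vacant unreserved seat, if there is one, by binary search. At each level of the search, the users seated in step 1 write in the cell of their dyadic interval of resources.
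4. Run RANK on the remaining $2CK$ users and give them the reserved seats.

### B. Analysis of the settling time of DSR

**Lemma 3.** There are absolute integer constants $C$ and $D_*$ with the following property. Suppose $D\ge D_*$ and the pool has at least $\sum_kq_k$ users. Then FILL takes $O(1+\ln^+(\ln\max_kq_k/\ln D))$ rounds and ends with $\delta_k\ge\min(q_k,D)$ for all $k$. Moreover:

(a) If $D\ge\lambda^{20}$, then w.h.p. $\delta_k\le D+D^{0.7}$ for all $k$.

(b) If $D=D_*$, then w.h.p. each sector has total deficit at most $CB$.

*Proof.* The number of rounds and the invariant $\delta_k\ge\min(q_k,D_j)$ follow from the definition. By the invariant, $\mathbb Ea_k\ge\min(q_k,D_j)$.

Call $k$ *on schedule* at level $D_j$ if $\delta_k\le D_j+D_j^{0.7}$. Initially all resources are. For such a resource,
$$y_k\le\min(q_k,D_j)-D_j^{0.8}/2 .$$
If $y_k\le0$ it stays on schedule. Otherwise Lemma 1(a) gives $\Pr(a_k<y_k)\le2\exp(-D_j^{0.6}/12)$. Given $a_k\ge y_k$, the number of volunteers is within $D_{j+1}^{0.7}/2$ of $y_k$, except with probability $2\exp(-D_j^{0.12}/12)$. When it is, the volunteers are seated and $k$ stays on schedule.

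For large $D_*$ the two bounds sum to at most $p_j=\exp(-D_j^{0.1})$. A union bound shows that w.h.p. no resource falls behind in any step with $D_j\ge\lambda^{20}$. This proves (a).

Given the arrivals, different resources volunteer independently. By Lemma 1(c), any $r$ resources on schedule all fall behind in step $j$ with conditional probability at most $p_j^r$. By Lemma 1(b), w.h.p. at most $6Bp_j+\lambda^2$ resources per sector fall behind in each remaining step. Deficits never increase, so the final deficit of a sector is at most
$$2D_*B+\sum_{j:\,D_j<\lambda^{20}}2D_j(6Bp_j+\lambda^2)=O(B+\lambda^{22}).$$
This proves (b). ∎

**Lemma 4.** RELAY takes two rounds and assigns each of the numbers $1,\dots,Nb+\sum_ix_i$ once. A user of block $i$ with local rank $r\le b-hw$ takes no part and receives $ib+r$.

*Proof.* The user in position $(i,r)$ of lane $j$ uses the bit $\mathbf 1\{r\le x_i\}$. It names the cell $(j,I)$ in the first round and, if $j<h$, the cell $(j,I')$ in the second. It thus learns $S(I)$ and $S(I')$. Each round uses at most $2N$ cells.

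The moves map the marked positions of lane $j$ bijectively onto those of lane $j+1$. The marked positions of lane 0 are exactly the occupied ones. Hence lane 0 is emptied, and every vacated position in the other lanes is refilled once. The users leaving lane $h$ receive the numbers above $Nb$. ∎

**Lemma 5.** Let $b$ be the largest multiple of $D$ not exceeding $\mu-\xi^{3.5}$. Let $w=\lceil3\xi^{3.5}\rceil$ and $h=\log_2N$. Then $b-hw\ge\mu/2$. With probability at least $0.97$, and w.h.p. if $D\ge\lambda$, the following hold after SCATTER:

- Every user is in a clump.
- Every block has between $b$ and $b+w$ users.
- Every block has at most $\mu/(5D)$ clumps of size greater than one.

*Proof.* The first claim follows from $hw=O(\xi^{4.5})$.

Let $Qz_j$ users remain after round $j$. A user remains only if $D$ others pick its cell, so $\mathbb E[z_{j+1}\mid z_j]\le z_j^{D+1}$. By Jensen's inequality, $\mathbb E z_J^{(D+1)^{-J}}\le z_0\le0.01$. If anyone remains, then $z_J^{(D+1)^{-J}}\ge Q^{-1/\log_2Q}=1/2$. This has probability at most $0.02$. If $D\ge\lambda$, someone remains after round 1 with probability at most $u\,100^{-\lambda}=O(K^{-2})$.

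The number of users who are not alone in round 1 is dominated by twice a $\mathrm{Bin}(u,u/Q)$ variable. It is at most $u/(10D)$ w.h.p., and it bounds the number of clumps of size greater than one.

Condition on the multiset of clump sizes in each round. The clumps of different rounds are then placed by independent uniform permutations of the cells. When all users are in clumps, each block has mean population $\mu$. By Lemma 1(a), it deviates by $\xi^{3.5}$ with probability at most $2e^{-\lambda^2/6}$. The same lemma gives the last claim, since that count has mean at most $\mu/(10D)$. ∎

These lemmas give our first theorem.

**Theorem 1.** For every $K\ge2$ and every target, $\tau(\boldsymbol n)=O(1+\ln^+\ln M)$.

*Proof.* In RANK, both $J$ and $\log_2(Q/N)$ are $O(\ln\lambda)$. By Lemmas 4 and 5, RANK takes $O(\ln\lambda)$ rounds and succeeds with probability at least $0.97$.

By Lemma 3, step 1 takes $O(\ln\ln M)$ rounds. W.h.p. it leaves between $2CK$ and $4CK$ pool users, and at most $CB$ vacant unreserved seats per sector. Step 3 fills these seats in $O(\ln B)=O(\ln\lambda)$ rounds. The attempt succeeds with probability above $1/2$, and Lemma 2 applies. ∎

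## V. A distributed algorithm for shared resources

When each resource has many users, idle users can do in $O(1)$ rounds the work that DSR does by binary search and merging. This gives the algorithm *Distributed Settling with Clerks* (DSC).

### A. Definition of DSC

DSC uses two further subroutines. EXACT fills given quotas exactly, provided the pool has a surplus. FINISH seats the whole pool, provided few resources remain open. They are constructed in Lemmas 7 and 8, which also supply absolute integer constants $c_1$ and $c_2$. Let $\varepsilon>0$ be a small absolute constant and put $c_0=21/\varepsilon$.

**Case 1: any target with $n_{\min}\ge\lambda^{c_0}$.** Put $L=\lfloor\min(K,n_{\min})^\varepsilon\rfloor$ and $D=L^{c_1+1}$.

1. Run EXACT with quotas $n_k-D$. All $K'=K$ resources are now open, with $D$ vacant seats each.
2. Repeat $c_3=c_2(c_1+2)+1$ times: use EXACT to fill all but the last $\lceil K'/L\rceil$ open resources, and update $K'$.
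3. Run FINISH.

**Case 2: the balanced target with $(\ln\lambda)^{c_0+1}\le d<\lambda^{c_0}$.** Let $s$ be a sufficiently large fixed power of $\lambda$. Let $G_0$ be the power of two with $s^3\le K/G_0<2s^3$, and put $\kappa=\lfloor K/G_0-s^2\rfloor$.

1. Each user joins one of $G_0$ groups uniformly. Each group uses $\kappa+1$ cells of its own as resources. It runs Case 1 to split into $\kappa$ teams of size $d$ and one remainder, and tests for success as in Lemma 2.
2. The successful groups are numbered, and their teams take the first resources in that order.
3. All other users run FINISH on the remaining resources.

### B. Analysis of the settling time of DSC

Fix a constant $a$. A *computation of order* $\xi$ consists of at most $\xi^a$ integer values in $[0,\xi^a]$, arranged in at most $a$ layers. A value in the first layer is a known function of the number of writers in its cell. Every other value is a sum of at most $\xi^a$ nonnegative integer terms. Each term is a function of at most $a$ values from earlier layers.

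**Lemma 6.** Let $\lambda\le\xi\le K$. Suppose $N\le K$ computations of order $\xi$ have $O(K)$ values in total, and at least $N\xi^{5a+2}$ users are idle. Then w.h.p. the computations are evaluated in $O(1)$ rounds, and every other user can read a value of its choice.

*Proof.* Give each value a cell. For each term and each positive integer $v\le\xi^a$, create a role, called a *clerk*. The clerk reads the arguments of its term. It then writes in the cell of its value if the term is at least $v$. The number of clerks writing there equals the value. One layer writes while a later layer reads, so $O(1)$ rounds suffice.

The idle users are counted, and each picks a role uniformly. The mean number of users per role is a known number $\nu\ge\xi^{2a+2}$. By Lemma 1(a), w.h.p. every role receives $\nu(1\pm\xi^{-a}/4)$ users. Users with the same role act identically. Since at most $\xi^a$ clerks write in a cell, a reader recovers their number by dividing the count by $\nu$ and rounding. ∎

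**Lemma 7 (EXACT).** Let $L$ be an integer with $\lambda^{20}\le L\le\sqrt K$. Suppose $K'\le K$ resources have quotas $q_k\ge3L$, and the pool has at least $\sum_kq_k+K'L^{c_1}$ users. Then w.h.p. the quotas can be filled exactly in $O(1+\ln(\ln\max_kq_k/\ln L))$ rounds.

*Proof.* Run FILL at level $3L$. By Lemma 3(a), w.h.p. all deficits lie in $[3L,4L]$.

We use the fact that $\mathrm{Bin}(m,U)$ is uniform on $\{0,\dots,m\}$ when $U$ is uniform on $[0,1]$. The pool counts itself and sends random arrivals to each resource, with mean $2L$. W.h.p. each resource receives between $L$ and $3L$. Each arrival at $k$ is seated with probability $U_k$, where the $U_k$ are independent uniform public coins. Given the arrivals, the new deficits $x_k\in[0,4L]$ are independent, and each takes any particular value with probability at most $1/L$.

Divide the resources into $\lceil K'/L^2\rceil$ sectors of size at most $L^2$, and give each sector $28L^2$ extra cells. The pool sends random arrivals to each extra cell, with mean $5L$. W.h.p. each receives between $4L$ and $6L$. Thin them with fresh public coins, and call the survivors in cell $f$ a *bundle*, of size $y_f$. Given the arrivals, the $y_f$ are independent, and each takes every integer value in $[0,4L]$ with probability at least $1/(7L)$.

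By Lemma 1(a), w.h.p. each sector has, for every such value $x$, at most $2L$ resources of deficit $x$ and at least $2L$ bundles of size $x$. Number the resources and bundles of a sector from 1, and compute
$$r_k=\sum_{k'<k}\mathbf 1\{x_{k'}=x_k\},\quad r'_f=\sum_{f'<f}\mathbf 1\{y_{f'}=y_f\},\quad z_f=\sum_kk\,\mathbf 1\{x_k=y_f,\ r_k=r'_f\}.$$
This is a computation of order $L$. For large $c_1$, the pool users outside the bundles suffice for Lemma 6. Bundle $f$ is seated at resource $z_f$ if $z_f>0$, and otherwise stays in the pool. Each resource receives exactly one bundle, whose size equals its deficit. ∎

**Lemma 8 (FINISH).** Suppose $K'$ known resources have $D$ vacant seats each, and the pool has $u=K'D$ users. Put $\xi=D\lambda$. Assume that $u\ge\xi^5$, that $K'\le K/\xi^{c_2}$, and that at least $K/2$ users are seated. Then the pool can be seated in $O(1+\ln\lambda/\ln(D+1))$ rounds with probability at least $0.9$, and w.h.p. if $D\ge\lambda$.

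*Proof.* Run SCATTER with capacity $D$ and assume the conclusions of Lemma 5. We do not separate the members of a clump. Instead we give them ranks that lead to the same resource.

Order the labels within a block. Let $\sigma_\ell$ be the size of the clump with label $\ell$, or zero if there is none. Call a clump *large* if $\sigma_\ell\ge2$. Let $\alpha_\ell$ be the number of large clumps before $\ell$, and $\beta_\ell$ their total size. Let $\gamma_\ell$ be the number of single users with label at most $\ell$.

A large clump jointly holds the local ranks $\alpha_\ell D+1,\dots,\alpha_\ell D+\sigma_\ell$. The single user with label $\ell$ takes the $\gamma_\ell$th remaining rank, which is
$$\gamma_\ell+\sum_{\ell'}\sigma_{\ell'}\mathbf 1\{\sigma_{\ell'}\ge2,\ \alpha_{\ell'}D-\beta_{\ell'}<\gamma_\ell\}.$$
These quantities and the block population form a computation of order $\xi$. There are $O(JQ)=O(K'\xi^2)$ values in all. For large $c_2$, Lemma 6 applies with the seated users as clerks.

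Large clumps hold only ranks up to $\mu/5\le b-hw$. Hence the ranks used in each block form an initial segment, and only single users take part in RELAY. Run RELAY, and send number $r$ to the $\lceil r/D\rceil$th open resource. Since $D$ divides $b$, all numbers of large clump $\ell$ in block $i$ lead to open resource $ib/D+\alpha_\ell+1$, which its members know. ∎

Together these lemmas give the following theorem.

**Theorem 2.** If $d\ge(\ln^+\ln K)^{c_0+1}$, then $\tau(K,d)=O(F(K,d))$.

*Proof.* For $K<K_0$ this is Theorem 1. Otherwise we show that DSC succeeds with constant probability, and apply Lemma 2.

*Case 1.* We have $L\ge\lambda^{20}$. Every call to EXACT has a surplus of at least $K'D/L=K'L^{c_1}$. After step 2, $K'=\lceil K/L^{c_3}\rceil\le K/\xi^{c_2}$, because $\xi\le L^{c_1+2}$. The other hypotheses of Lemmas 7 and 8 hold when $\varepsilon$ is small, and $D\ge\lambda$. So the attempt succeeds w.h.p., and its length is
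$$O\left(1+\ln\frac{\ln n_{\max}}{\ln\min(K,n_{\min})}\right). \tag{2}$$
For the balanced target this is $O(F(K,d))$.

*Case 2.* W.h.p. all group sizes are within $s^2d/2$ of their mean $Kd/G_0$. The remainders then have sizes between $s^2d/2$ and $2s^2d$. Since $\ln\kappa=O(\ln\lambda)$, we have $d\ge(\ln(\kappa+1))^{c_0}$, so Case 1 applies within each group. By (2), step 1 takes $O(1+\ln\lambda/\ln d)$ rounds. Each group fails with probability $O(\kappa^{-2})$. By Markov's inequality, with probability $1-o(1)$ the number $G$ of successful groups is at least $(1-1/s)G_0$.

In step 2, the $\kappa d$ team members of a successful group act as one user, and their counts are divided by $\kappa d$. One round makes $G$ known. By symmetry, given $G$ the successful groups form a uniformly random subset.

Divide the groups into $N$ blocks whose common size is the power of two in $[\lambda^5,2\lambda^5)$. By Lemma 1(a), w.h.p. each block has $G/N\pm\lambda^{3.5}$ successful groups. Their local ranks are a computation of order $\lambda$, for which the remainders supply enough clerks. RELAY, with $b=\lfloor G/N-\lambda^{3.5}\rfloor$ and $w=\lceil3\lambda^{3.5}\rceil$, completes the numbering. This takes $O(1)$ rounds.

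Finally, $K'=K-\kappa G$ lies between $K/(2s)$ and $3K/s$. Choosing $s\ge3\lambda^{(c_0+1)c_2}$ lets us apply Lemma 8 with $D=d$. ∎

## VI. Lower bounds on the settling time

In this section every user sees the whole load vector $H_j$ after slot $j$, which can only help. Represent each user's private randomness by a uniform *seed* in $[0,1]$. An algorithm is then a sequence of maps $f_j:[0,1]\to\{1,\dots,K\}$, where $f_j$ depends on $H_1,\dots,H_{j-1}$. We may assume that the map stops changing once the target is reached. It therefore suffices to bound $\Pr(H_t=\boldsymbol n)$.

### A. Analysis for heavily shared resources

**Lemma 9.** There is an absolute constant $C'$ such that, for all $K\ge2$ and $t\ge1$, if $\ln n_{\min}\ge C'2^tt^3\ln K$ then $\Pr(H_t=\boldsymbol n)\le1/t$.

*Proof.* We show that success forces some load vector into one of a few affine subspaces, and that each of these is unlikely.

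The *trace* of a user is the 0/1 vector $v=(v_0,v_1,\dots,v_t,v_*)$. Here $v_0=1$, $v_j\in\mathbb R^K$ indicates its resource in slot $j$, and $v_*$ is a second copy of $v_t$. There are $K^t$ possible traces, in dimension $m=1+(t+1)K$. The users' traces sum to $H=(M,H_1,\dots,H_t,H_t)$.

Put $\rho=\lceil(K-1)/t\rceil$, so that $m\le6t^2\rho$. Let $G=K^{ct^3}$ for a large absolute integer $c$, and define
$$\theta_t=1,\qquad L_j=G\theta_j,\qquad\theta_{j-1}=4L_j^2 .$$
Then $\ln\theta_0\le2^{t+1}\ln(2G)$, so the hypothesis gives $n_{\min}\ge K^t\theta_0$.

*Step 1: a successful run has a certificate.* Suppose $H_t=\boldsymbol n$. Let $W_j$ be the span of the traces shared by at least $\theta_j$ users, so that $W_{j-1}\subseteq W_j$. Let
$$r_j=\dim\{v_*:\ v\in W_j,\ v_0=\dots=v_j=0\}.$$
Clearly $r_t=0$. Each resource is the final choice of some trace shared by at least $\theta_0$ users. Differences of these traces show that $r_0\ge K-1$. Hence $r_{j-1}-r_j\ge\rho$ for some $j$. Fix this $j$.

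Let $\Pi v=(v_0,\dots,v_{j-1})$. Let $v^\flat$ be $v$ with all components after $v_j$, including $v_*$, set to zero. Put $Z=W_{j-1}\cap\ker\Pi$. Let $Y_1$ be spanned by $W_j$ and the coordinate vectors of slots $j+1,\dots,t$.

Suppose $v\in Z$ and $v^\flat\in Y_1$. Then some $v'\in W_j$ agrees with $v$ through component $j$ and has $v'_*=0$. Considering $v-v'$ shows that $v_*$ lies in the space defining $r_j$. On all of $Z$, the map $v\mapsto v_*$ has rank $r_{j-1}$. So $Z^\flat$ has dimension at least $\rho$ modulo $Y_1$.

Enlarge $Y_1$ by coordinate vectors to a space $Y$ of codimension $\rho$ with $Y+Z^\flat=\mathbb R^m$. Let $\Phi$ be the quotient map by $Y$, chosen as a function of $(j,W_{j-1},W_j)$.

Let $e$ be the sum of the traces of the users whose trace is shared by fewer than $\theta_j$ users. It is an integer point of $[0,\Theta]^m$, where $\Theta=K^t\theta_j$. Since $H-e\in W_j$,
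$$\Phi(H^\flat)=\Phi(e)-\Phi(0,\dots,0,\boldsymbol n).$$
The space $Y$ has a basis of 0/1 vectors. So the coset $e+Y$ contains at least $(\Theta+1)^{m-\rho}$ integer points of $[0,(m+1)\Theta]^m$. It follows that $\Phi(H^\flat)$ has at most $(m+1)^m(\Theta+1)^\rho$ possible values.

The *certificate* consists of $j$, bases of $W_{j-1}$ and $W_j$ chosen from their defining traces, and the value $\Phi(H^\flat)$. For each $j$, the number of certificates is at most
$$(K^t+1)^{2m}(m+1)^m(K^t\theta_j+1)^\rho. \tag{3}$$

*Step 2: each certificate is unlikely.* Fix a certificate and a history $h$ of the first $j-1$ slots. This fixes $f_1,\dots,f_j$. Let $N_a$ be the number of users with truncated trace $a$ under these fixed maps. The vector $N=(N_a)$ is multinomial, with mass function $p$, say. We apply $\Pi$ and $\Phi$ to $N$ through the vector $\sum_aN_aa$. The history occurs exactly when $\Pi N=(M,h)$.

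Let $\mathcal E$ be the set of $N$ with this history, with the prescribed value of $\Phi$, and with $N_a\ge\theta_{j-1}$ for the truncations $a$ of the given basis of $W_{j-1}$. Put $s=\dim\Pi W_{j-1}$ and $L=L_j$. Among these truncations choose a set $S$ of $s+\rho\le m$ elements whose images under $(\Pi,\Phi)$ are linearly independent.

We use the pigeonhole argument of Siegel's lemma. On $\{0,\dots,L-1\}^S$ the map $\Pi$ takes at most $(mL)^s$ values, since $s$ coordinates determine its value. Some fibre therefore has at least $L^\rho/m^m$ points. Subtracting one of them from all gives a set $\Gamma$ of that size in $\ker\Pi$. Its vectors have entries less than $L$ in absolute value, and they have distinct images under $\Phi$.

For $N\in\mathcal E$ with $p(N)>0$ and $\gamma\in\Gamma$, the cell probabilities cancel in the ratio
$$\frac{p(N+\gamma)p(N-\gamma)}{p(N)^2}=\prod_{a\in S}\frac{(N_a!)^2}{(N_a+\gamma_a)!\,(N_a-\gamma_a)!}\ge\Big(1-\frac{L^2}{\theta_{j-1}}\Big)^m\ge2^{-m}.$$
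Thus $p(N+\gamma)+p(N-\gamma)\ge2^{-m}p(N)$. Both maps $(N,\gamma)\mapsto N\pm\gamma$ preserve the history. They are injective on $\mathcal E\times\Gamma$, because the value of $\Phi$ identifies $\gamma$. Summing gives
$$\Pr(N\in\mathcal E)\le2(2m)^mL^{-\rho}\Pr(h).$$

Sum over $h$ and multiply by (3). Since $m\le6t^2\rho$ and $m\le3tK$, the result is at most $(K^{O(t^3)}\theta_j/L_j)^\rho$. This is at most $t^{-2}$ when $c$ is large. Summing over $j$ completes the proof. ∎

### B. Analysis for lightly shared resources

Consider the balanced target with $K$ large. Put $g=d+1$ and $z=(t+1)g$, and assume
$$z^{t+3}\le\lambda/8. \tag{4}$$
Divide the users evenly into $g$ *parties*, each of size between $K/3$ and $K$. At the target, every resource misses some party. We show that $t$ slots do not reveal enough about the seeds to arrange this.

Let $\mathcal F_j$ record the load vector of each party separately in slots $1,\dots,j$. Expose also the first $s$ seeds of each party, where $s<K/6$ is chosen below. Call the resulting information $\mathcal G_j$, and call the other seeds *hidden*.

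A value of $\mathcal G_j$ fixes $f_1,\dots,f_{j+1}$ and imposes a separate symmetric condition on each party. So, given $\mathcal G_j$, the parties are independent and the hidden seeds within a party are exchangeable. Let $a^p_j(x)$ be the conditional density of a hidden seed of party $p$. This is a martingale in $j$, with $a^p_0=1$. Moreover, $a^p_{j+1}$ depends only on $\mathcal G_j$ and the new load vector of party $p$.

**Lemma 10.** There is an $s<K/6$ such that $I(X;X'\mid\mathcal G_j)=O(\lambda^2/K)$ for all $j\le t$ and any two hidden seeds $X,X'$ of the same party.

*Proof.* A party's load vector has at most $4^K$ values, so $\mathcal F_j$ has entropy $O(tgK)$. Let a party have seeds $X_1,\dots,X_m$, and put $S=\lfloor K/6\rfloor$. By the chain rule,
$$\sum_{s<S}I(X_m;X_{s+1}\mid\mathcal F_j,X_1,\dots,X_s)\le I(X_m;\mathcal F_j\mid X_1,\dots,X_S)\le\frac{O(tgK)}{m-S}.$$
The last step holds because $X_{S+1},\dots,X_m$ are independent and play symmetric roles. Sum over parties and over $j$, and choose the best $s$. Every term is then $O(t^2g^2/K)$, and $tg\le\lambda$. Exposing seeds of other parties changes nothing, by conditional independence. ∎

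The next lemma uses the fact that a user contributes to only one load per slot.

**Lemma 11.** Let $0<\eta<1$ and $A\ge2(33/\eta)^{t+1}$. For a hidden seed $X$ of party $p$ and $j\le t$,
$$\Pr\big(a^p_j(X)>A\big)\le\eta+2^{-\eta K/6}.$$

*Proof.* The set $U=\{x:a^p_j(x)>A\}$ has measure at most $1/A$. Let the party have $m'\in[K/6,K]$ hidden seeds, and put $r=\lceil\eta m'\rceil$. Fix $r$ of them and condition on all other seeds.

The load vectors of these $r$ users determine $\mathcal G_j$ slot by slot, and hence determine $U$. So $U$ belongs to a fixed family of at most $\binom{K+r-1}{r}^t\le(33/\eta)^{rt}$ sets. All $r$ seeds lie in $U$ with probability at most $(33/\eta)^{rt}A^{-r}$.

There are at most $(33/\eta)^r$ choices of the $r$ seeds. Therefore $U$ contains at least $r$ hidden seeds with probability at most $2^{-r}$. The claim follows by exchangeability. ∎

**Lemma 12.** Under (4), $\Pr(H_t=(d,\dots,d))\le1/2$ for large $K$.

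*Proof.* Define
$$A_0=1,\qquad\eta_j=\frac1{8tgA_j^d},\qquad A_{j+1}=2(33/\eta_j)^{t+1}.$$
Then $\ln A_{j+1}\le z\ln A_j+z^2$, so $d\ln A_t\le z^{t+3}$. By (4), $A_t^d\le K^{1/8}$, and $\eta_j\ge K^{-1/8}$ for $j<t$.

Let $R_j$ be the set of $x$ with $a^p_i(x)\le A_i$ for all $p$ and all $i\le j$. We track the overlap
$$\Psi_j=\int_{R_j}\prod_{p=1}^ga^p_j(x)\,dx .$$
Initially $\Psi_0=1$. If slot $t$ reaches the target, each resource $k$ misses some party, whose density then vanishes on $f_t^{-1}(k)$. In that case $\Psi_t=0$.

Pass from $\Psi_j$ to $\Psi_{j+1}$ by replacing $a^p_j$ with $a^p_{j+1}\mathbf 1\{a^p_{j+1}\le A_{j+1}\}$, one party at a time. At the step for party $p$, let $\varphi$ be $\mathbf 1_{R_j}$ times the other $d$ current factors. Then $0\le\varphi\le K^{1/8}$, and given $\mathcal G_j$ it is independent of party $p$. The change at this step is
$$\int\varphi\,(a^p_{j+1}-a^p_j)\ -\ \int\varphi\,a^p_{j+1}\mathbf 1\{a^p_{j+1}>A_{j+1}\}. \tag{5}$$

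For the first term, condition on $\mathcal G_j$ and the other parties' new load vectors. Let $\bar\varphi$ be the average of $\varphi$ over the hidden seeds of party $p$. The term is the change in the conditional mean of $\bar\varphi$ when that party's new load vector is revealed. Its second moment is at most the expected conditional variance of $\bar\varphi$. By Lemma 10 and Pinsker's inequality, this is $K^{1/4}\,O(1/K+\lambda K^{-1/2})$. So the first term has expected absolute value $O(\lambda K^{-1/8})$.

For the second term, conditional independence and the martingale property give
$$\mathbb E[\varphi(x)\mid\mathcal G_j]\le\mathbf 1_{R_j}(x)\prod_{q\ne p}a^q_j(x)\le A_j^d .$$
By conditional independence and Lemma 11, the second term has expectation at most $A_j^d(\eta_j+2^{-\eta_jK/6})$.

Summing (5) over the $tg\le\lambda$ steps gives $\mathbb E|\Psi_t-1|\le1/8+o(1)$. This bounds $\Pr(\Psi_t=0)$. ∎

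Combining the two analyses gives the following bounds.

**Theorem 3.** Even when all loads are public:

(a) If $x=\ln n_{\min}/\ln K\ge4$, then $\tau(\boldsymbol n)\ge\log_2x-3\log_2\log_2x-O(1)$.

(b) For large $K$ and all $d\ge1$, $\tau(K,d)=\Omega\big(\ln\ln K/\ln(d+\ln\ln K)\big)$.

*Proof.* For (a), take the largest $t$ allowed by Lemma 9. Then $\mathbb ET\ge t(1-1/t)$. If no $t$ is allowed, $x$ is bounded and the claim is trivial.

For (b), take $t=\lfloor\ln\lambda/(16\ln(d+\ln\lambda))\rfloor$. If $t=0$, use $T\ge1$. Otherwise $z\le(d+\ln\lambda)^2$, so $z^{t+3}\le z^{4t}\le\sqrt\lambda$ and (4) holds. Lemma 12 gives $\mathbb ET\ge t/2$. ∎

**Theorem 4.** There is an absolute constant $c$ such that $\tau(K,d)=\Theta(F(K,d))$ for all $K\ge2$ and all positive integers $d\ge(\ln^+\ln K)^c$. For smaller $d$ and large $K$,
$$\Omega\left(\frac{\ln\ln K}{\ln\ln\ln K}\right)\le\tau(K,d)\le O(\ln\ln K).$$
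In particular, as $K\to\infty$, the settling time is bounded if and only if $(\ln K)^{\Omega(1)}\le d\le K^{O(1)}$.

*Proof.* Take $c=c_0+1$. The upper bounds are Theorems 1 and 2. The lower bounds follow from Theorem 3 and $T\ge1$. For large $K$, $\ln(d+\ln\ln K)$ is $O(\ln(d+1))$ in the first range and $O(\ln\ln\ln K)$ in the second. The last statement follows from these bounds and (1). ∎

## VII. Discussion

### A. Two resources

For $K=2$, the leading constant in Theorem 3(a) is exact. Let $e_j$ be the excess load on the overloaded resource. Let each user there leave with probability $e_j$ divided by the load, as in rerouting protocols [7], [8].

The binomial variance gives $\mathbb E[e_{j+1}\mid e_j]\le\sqrt{e_j}$. So $\mathbb Ee_j\le2$ after $\lceil\log_2\log_2M\rceil$ steps. Also $\mathbb E[e_{j+1}\mid e_j]\le\frac34e_j$, where the case $e_j=1$ uses $\mathbb E|\mathrm{Bin}(n,1/n)-1|=2(1-1/n)^n$. The remaining expected time is therefore $O(1)$, and
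$$\tau(2,M/2)=(1+o(1))\log_2\ln M .$$

### B. Use in learning algorithms

In an exploitation block of DLOE in which all users have computed the optimal allocation, DSR reduces the expected time lost to settling from $O_B$ to $O(\ln\ln M)$. The users also know when they have settled. When $K\ge M$, Theorem 1 numbers the users in the same time, so the exploration sequences of [1] need not be assigned in advance.

### C. Limitations

The constants in our algorithms are very large, and the algorithms depend on exact loads and synchronized slots. The public coins of DSC are removed by an averaging argument, which is not constructive.

We have not closed the factor $\ln\ln\ln K$ for $d<(\ln\ln K)^c$. For constant $d$, this factor enters the lower bound through the exponent $t+1$ in Lemma 11. We conjecture that $\tau(K,d)=\Theta(F(K,d))$ for all $d$.

## VIII. Conclusion

We studied how quickly identical users can reach a known allocation from congestion feedback alone. Every allocation can be reached in doubly logarithmic expected time. For balanced allocations we found the optimal order, except for a triply logarithmic factor at the smallest loads. Settling takes constant time exactly when the load per resource is at least a power of $\ln K$ and at most a power of $K$.

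## References

[1] C. Tekin and M. Liu, "Online learning in decentralized multiuser resource sharing problems," arXiv:1210.5544, 2012.

[2] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, 2011.

[3] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits – a musical chairs approach," *ICML*, 2016.

[4] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, 2024.

[5] S. Alpern and D. J. Reyniers, "Spatial dispersion as a dynamic coordination problem," *Theory and Decision*, 2002.

[6] T. Grenager, R. Powers, and Y. Shoham, "Dispersion games: General definitions and some specific learning results," *AAAI*, 2002.

[7] E. Even-Dar and Y. Mansour, "Fast convergence of selfish rerouting," *SODA*, 2005.

[8] P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. W. Goldberg, Z. Hu, and R. Martin, "Distributed selfish load balancing," *SIAM J. Comput.*, 2007.

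[9] M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen, "Parallel randomized load balancing," *Random Struct. Algorithms*, 1998.

[10] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," arXiv:1102.5425, 2011.

[11] C. Lenzen, M. Parter, and E. Yogev, "Parallel balanced allocations: The heavily loaded case," arXiv:1904.07532, 2019.

[12] D. Alistarh, J. Aspnes, G. Giakkoupis, and P. Woelfel, "Randomized loose renaming in O(log log n) time," *PODC*, 2013.

[13] D. Alistarh, O. Denysyuk, L. Rodrigues, and N. Shavit, "Balls-into-leaves: Sub-logarithmic renaming in synchronous message-passing systems," *PODC*, 2014.

[14] V. Stemann, "Parallel balanced allocations," *SPAA*, 1996.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

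[17] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.
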